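\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EE}{{\mathbf{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\FF}{{\mathbb{F}}}
\newcommand{\GG}{{\mathcal{G}}}
\newcommand{\one}{{\mathbf{1}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dis}{dis}

\begin{document}
\title{Hidden Labels: Beating Belief Propagation in Polynomial Time\\
in a Stochastic Block Model with Forbidden Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse stochastic block models with a fixed number of communities, belief propagation is predicted to be as accurate as any polynomial-time algorithm. We give a counterexample. For all $\varepsilon>0$ and $\eta<1/2$ we construct an undirected, unlabelled block model, with equiprobable communities of equal mean degree, in which a polynomial-time algorithm that sees only the graph classifies a fraction $1-\varepsilon$ of the nodes correctly. In the same model no rule of bounded radius, and hence no bounded number of rounds of belief propagation, exceeds accuracy $\eta+\varepsilon$, even when a random fraction $\eta$ of the true types is revealed to it. The construction hides a labelled block model inside an unlabelled one, in such a way that almost all labels can be read off without a single error. It needs some connection probabilities to be zero. It also has a coarse structure above the Kesten--Stigum threshold, so it concerns the attainable accuracy and not the threshold for weak recovery.
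\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of our picture of community detection in sparse graphs comes from the analysis of belief propagation. For two symmetric communities whose interactions carry labels, Heimlicher, Lelarge and Massouli\'e~\cite{HLM} identified a parameter $\tau$ that governs the sensitivity of belief propagation to small perturbations. They conjectured that nothing can be learned in the insensitive regime $\tau<1$, and proposed extending the approach to more communities.

Their conjecture is now a theorem. With more communities it cannot hold as stated, because exhaustive search can succeed where belief propagation fails. The extension that has remained plausible is computational, and goes back to Decelle et al.~\cite{DKMZ}: with a fixed number of communities and bounded mean degree, \emph{no polynomial-time algorithm is more accurate than belief propagation}, started from a little side information to break symmetries. This includes the ``hybrid-hard'' phases of~\cite{RSZ}, where belief propagation finds part of the structure and then stops at a stable fixed point.

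The classical exception to such predictions is a system of linear equations over a finite field. Gaussian elimination solves it whether or not message passing does. Edge labels can easily carry equations, since a label can name the linear form on which the two endpoints agree. An ordinary block model offers no such handle. All its edges look alike, and a random graph of bounded mean degree does not allow even a coarse partition of the nodes to be recovered exactly. An estimated partition that is wrong on a small fraction of the nodes produces a linear number of false equations, which elimination cannot tolerate.

Our main contribution is to overcome this obstacle, and so to show that the prediction fails in the ordinary, unlabelled model. We group the communities into classes, and let the classes of its two endpoints determine the label of an edge. Additional edges, arranged as in a planted three-colouring, allow almost all nodes to have their class \emph{certified}: the algorithm discards a few nodes and makes no mistake on the others. The resulting equations are all true, and elimination applies. The gap we obtain is essentially as large as possible. With no side information the algorithm has accuracy $1-\varepsilon$. Belief propagation may be given $49\%$ of the types, and it still classifies almost none of the remaining nodes.

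Section~\ref{sec:model} describes the model and states the main result. Section~\ref{sec:bp} analyses belief propagation. Section~\ref{sec:labels} shows how to read the labels, and Section~\ref{sec:rec} how to reconstruct the communities. Section~\ref{sec:ld} shows that low-degree polynomial tests also miss the structure that the algorithm finds. Section~\ref{sec:conclusion} discusses the limits of the construction.

\section{Related Work}
\label{sec:related}

The negative half of the conjecture of~\cite{HLM} was proved by Lelarge, Massouli\'e and Xu~\cite{LMX}, and the positive half by Stephan and Massouli\'e~\cite{SM}. For two symmetric unlabelled communities, suitably initialized belief propagation has optimal accuracy~\cite{MNS,YP}. For general block models, Abbe and Sandon~\cite{AS} achieve weak recovery efficiently above the Kesten--Stigum threshold. They and Banks et al.~\cite{BMNN} show that the threshold can be crossed in exponential time. Kanade, Mossel and Schramm~\cite{KMS} compare local and global algorithms when some types are revealed. Evidence for computational hardness below the threshold comes from low-degree polynomials~\cite{HS,DHSS}, including for labelled models~\cite{Kun}.

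The efficient algorithms we know of that go beyond the predictions for unlabelled block models leave the classical setting. Chin, Mossel, Sohn and Wein~\cite{CMSW} cross the Kesten--Stigum threshold when the number of communities is much larger than $\sqrt n$. In equitable block models, whose edges are dependent, communities can be read from exact eigenvectors~\cite{Bar,BBKMW}. On trees, Koehler and Mossel~\cite{KM} show that low-degree polynomials can fail where efficient reconstruction is possible, but there belief propagation itself is optimal.

We borrow several ideas. The superiority of elimination over message passing on random linear systems is well known~\cite{MM}, and we claim no novelty for it when the equations are given. Subspace-valued messages appear in the analysis of non-binary codes~\cite{RU}. Our certification step adapts the core argument of Alon and Kahale~\cite{AK}, after a spectral step in the style of McSherry~\cite{McS}. The exploration in Section~\ref{sec:bp} follows the treatment of bootstrap percolation in~\cite{JLTV}.

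To our knowledge, no unlabelled block model with independent edges, a fixed number of communities and bounded mean degree was known in which a polynomial-time algorithm is more accurate than belief propagation with side information.

\section{Model description and main result}
\label{sec:model}

A block model is specified by a set of $Q$ types and a symmetric non-negative $Q\times Q$ matrix $B$, neither depending on $n$. Each of $n$ nodes $u$ receives an independent uniform type $\sigma_u$. Given the types, each pair $\{u,v\}$ is an edge independently with probability $B(\sigma_u,\sigma_v)/n$. A community is the set of nodes of one type. The \emph{accuracy} of an estimate $\hat\sigma$ is
\[
\max_{\phi}\ \frac1n\,\#\{u:\phi(\hat\sigma_u)=\sigma_u\},
\]
where $\phi$ ranges over permutations of the types. This is an affine function of the overlap used in~\cite{HLM,DKMZ}. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$'', all other parameters being fixed.

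Our model has three parameters: an integer $k\ge2$ and reals $c>2$ and $D>0$. Put
\[
V=\FF_2^k,\qquad q=2^k,\qquad m=3q,\qquad Q=3q^2,\qquad \lambda=ck,\qquad \tau=\frac{\lambda}{q-1},
\]
and write $\chi_\ell(x)=(-1)^{\ell\cdot x}$ for $\ell,x\in V$.

\begin{definition}
In the model $\GG(k,c,D)$, a type is a triple $(a,i,x)\in V\times\{0,1,2\}\times V$, and
\[
B\big((a,i,x),(a',i',x')\big)=
\begin{cases}
mD&\text{if } a=a',\ i\ne i',\\
2m\tau&\text{if } a\ne a',\ i=i',\ (a+a')\cdot(x+x')=0,\\
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

We call $a$ the \emph{address}, $i$ the \emph{level}, $x$ the \emph{value} and $(a,i)$ the \emph{class} of a node. There are $m$ classes. Two distinct classes with the same address are \emph{partners}. Edges of the first kind are \emph{anchor edges}, and edges of the second kind are \emph{data edges}. The \emph{label} of a data edge $uv$ is $\ell_{uv}=a_u+a_v\ne0$, so that
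\begin{equation}\label{eq:parity}
\ell_{uv}\cdot x_u=\ell_{uv}\cdot x_v .
\end{equation}
Only the graph is observed. The classes, the labels and the kinds of the edges are all hidden.

A node has on average $D$ neighbours in each partner class and $\tau$ data neighbours for each of the $q-1$ labels. Every type thus has mean degree $2D+\lambda$. In fact $B$ is invariant under translations of the group $V\times\mathbb Z_3\times V$, so all communities play the same role.

We shall also use the \emph{averaged model} $\GG_0(k,c,D)$, in which $B$ equals $m\tau$ whenever $a\neq a'$ and $i=i'$, and is otherwise unchanged. Values play no role in it.

\begin{definition}
Side information of density $\eta$ reveals the type of each node independently with probability $\eta$. A local rule of radius $d$ estimates the type of each node by applying a fixed function to its rooted neighbourhood of radius $d$, together with the types revealed there and, if desired, independent random marks on the nodes.
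\end{definition}

For example, $d$ rounds of belief propagation along the edges, from uniform or independent random initial messages, form a local rule.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ and $\eta\in[0,1/2)$ there are $k$, $c$ and $D$ such that the following hold in $\GG(k,c,D)$.
\begin{enumerate}
\item A polynomial-time algorithm that is given only the graph has accuracy at least $1-\varepsilon$ w.h.p.
\item Every local rule of any fixed radius, given side information of density $\eta$, has accuracy at most $\eta+\varepsilon$ w.h.p.
\end{enumerate}
\end{theorem}

The theorem follows from Theorems~\ref{th:bp} and~\ref{th:rec} below, on choosing $c>2$ with $c\eta<1$, then $k$ large, then $D$ large. The constant $1/2$ has a simple origin. There are $\lambda/2$ equations and $k$ unknown bits per node, so elimination needs $\lambda>2k$. A single node receives about $\eta\lambda$ equations from revealed neighbours, so it remains undetermined if $\eta\lambda<k$.

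We use the following standard facts throughout. W.h.p.\ every community has $(1+o(1))n/Q$ nodes. For fixed $d$, the empirical distribution of the neighbourhoods of radius $d$, with their types and independent marks, converges in probability to the law of the first $d$ generations of a multi-type Poisson branching process~\cite{BJR}. In that process the root has a uniform type, and a node of type $\sigma$ has on average $B(\sigma,\sigma')/Q$ children of type $\sigma'$. We refer to this as \emph{local convergence}.

\section{Failure of belief propagation}
\label{sec:bp}

In this section we give away the class of every node. Anchor edges then carry no further information, and what remains is a labelled model for the values. Its sum--product recursion on the data edges reads
\begin{equation}\label{eq:bp}
\mu_{u\to v}(x)\ \propto\ \psi_u(x)\prod_{w\sim u,\ w\ne v}\ \sum_{y\in V}\one\{\ell_{uw}\cdot(x+y)=0\}\,\mu_{w\to u}(y).
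\end{equation}
Here $\psi_u$ is the indicator of $x_u$ if $u$ is revealed, and $\psi_u\equiv1$ otherwise. The belief at $u$ is given by the same product over all data neighbours. Each node outputs a value of maximal belief, breaking ties independently and uniformly at random.

\begin{theorem}\label{th:bp}
Let $c>2$, $0\le\eta<1/c$ and $\varepsilon>0$. For all large $k$ and all $D>0$, each of the following has accuracy at most $\eta+\varepsilon$ w.h.p.\ in $\GG(k,c,D)$, when given all classes and side information of density $\eta$:
\begin{enumerate}
\item any local rule of fixed radius;
\item the recursion \eqref{eq:bp}, started from uniform messages and run for any number of rounds, which may depend on $n$.
\end{enumerate}
\end{theorem}

Let us first relate this to the sensitivity studied in~\cite{HLM}. Without side information, uniform messages are a fixed point of \eqref{eq:bp}. Its linearization along an edge with label $\ell$ is the projection onto $\chi_\ell$. A perturbation therefore travels only along paths whose edges all have the same label. The mean number of such paths of length $d$ from the root of the limiting tree is $(q-1)\tau^d$. So $\tau$ plays the same role as in~\cite{HLM}, and for large $k$ this fixed point lies deep in the insensitive regime. The theorem asserts stability under perturbations that are far from infinitesimal.

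We need one technical result. Let $(K_u)$ be the smallest family of subspaces of $V$ such that $K_u=V$ for every revealed node, and such that $\ell_{uv}\in K_u$ implies $\ell_{uv}\in K_v$ for every data edge $uv$. One may think of $K_u$ as the linear forms of $x_u$ that can be deduced one edge at a time.

\begin{lemma}\label{lem:closure}
Let $\eta<p<1/c$. For all large $k$, w.h.p.\ $\ \frac1n\sum_u|K_u|/q\le p+1/q$.
\end{lemma}

\begin{proof}
Condition on the types. Divide the pairs $(u,\ell)$ with $\ell\ne0$ into $2m(q-1)$ groups according to $(a_u,i_u,\ell,\ell\cdot x_u)$. Each group has $(1+o(1))n/(2m)$ members. Call the groups $(a,i,\ell,t)$ and $(a+\ell,i,\ell,t)$ opposite. A data edge $uv$ with label $\ell$ is possible exactly when $(u,\ell)$ and $(v,\ell)$ lie in opposite groups.

We generate the data edges while computing the subspaces. Take independent Bernoulli variables $\xi_{v,\ell,j}$, $j\ge1$, of mean $2m\tau/n$. Start from $K_u=V$ for revealed nodes and $K_u=\{0\}$ for the others. As long as some unprocessed pair $(u,\ell)$ has $\ell\in K_u$, process it as follows. Suppose it is the $j$-th pair processed in its group. For each unprocessed $(v,\ell)$ in the opposite group, declare $uv$ an edge if and only if $\xi_{v,\ell,j}=1$, and in that case replace $K_v$ by the span of $K_v$ and $\ell$. No variable is used twice and no pair of nodes is examined twice. Sampling the unexamined pairs at the end therefore gives a graph with the correct law. The final subspaces are those in the statement.

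Let $r=\lfloor pn/(2m)\rfloor$. Put $K_v^*=V$ if $v$ is revealed. Otherwise let $K^*_v$ be the span of those $\ell$ for which $\xi_{v,\ell,j}=1$ for some $j\le r$. These subspaces are i.i.d., and their law is invariant under invertible linear maps of $V$. For an unrevealed node the number of generators is binomial, with mean at most $(q-1)p\tau=pck$. Fix $\kappa\in(pc,1)$. By Chebyshev's inequality there are more than $\kappa k$ generators with probability $O(1/k)$. Hence, for every $\ell\ne0$ and all large $k$,
\[
\PP(\ell\in K_v^*)=\frac{\EE|K^*_v|-1}{q-1}\le \eta+O(1/k)+\frac{2^{\kappa k}}{q-1}\le\frac{\eta+p}2 .
\]
By the law of large numbers, w.h.p.\ every group contains at most $r$ pairs $(v,\ell)$ with $\ell\in K_v^*$.

On this event the inclusions $K_v\subseteq K_v^*$ hold throughout the process. Indeed, suppose they hold before some step. Then every pair $(u,\ell)$ processed so far, including the current one, has $\ell\in K_u^*$. So the current index $j$ is at most $r$, and the step preserves the inclusions. Summing over the groups gives $\sum_v(|K_v|-1)\le 2m(q-1)r\le pqn$.
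\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bp}]
Choose $p\in(\eta,1/c)$ with $p\le\eta+\varepsilon/3$. Take $k$ so large that Lemma~\ref{lem:closure} applies and $1/q\le\varepsilon/3$.

We claim that every message from $u$, and every belief at $u$, is uniform on $x_u+K^\perp$ for some subspace $K\subseteq K_u$. This holds initially, with $K=\{0\}$. Suppose $\mu_{w\to u}$ is uniform on $x_w+K^\perp$ with $K\subseteq K_w$. If $\ell_{uw}\notin K$, its factor in \eqref{eq:bp} is the constant $1/2$. If $\ell_{uw}\in K$, then $\ell_{uw}\in K_u$, and by \eqref{eq:parity} the factor is $\one\{\ell_{uw}\cdot x=\ell_{uw}\cdot x_u\}$. The claim follows by induction.

Consequently the output at $u$ equals any prescribed type with probability at most $|K_u|/q$ over the tie-breaking. Lemma~\ref{lem:closure}, Hoeffding's inequality and a union bound over the $Q!$ permutations prove the second assertion.

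For the first, consider the limiting tree. The law of the numbers of children of a node in the various classes does not depend on its value. Given the tree and its classes, the value of a child is uniform on $V$ across an anchor edge, and uniform subject to \eqref{eq:parity} across a data edge. So \eqref{eq:bp} computes the exact posterior law of the root value given the observations up to depth $d$. This law is uniform on a coset of $(K^{(d)})^\perp$, for a subspace $K^{(d)}$ determined by the observations. No rule is therefore correct at the root with probability above $\EE|K^{(d)}|/q$.

At a node $u$ of the graph whose neighbourhood is a tree, the same computation yields a subspace of $K_u$. Local convergence and Lemma~\ref{lem:closure} thus give $\EE|K^{(d)}|/q\le p+1/q$. Finally, a local rule composed with a permutation of the types is a local rule, and its fraction of correct outputs converges in probability to its success probability on the tree.
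\end{proof}

\section{Reading the labels without error}
\label{sec:labels}

From now on the algorithm sees only the graph, and knows the parameters. The purpose of the anchor edges is the following property.
\begin{equation}\label{eq:force}
\text{A node with a neighbour in each of two partner classes belongs to their third partner.}
\end{equation}
Indeed, the neighbours of class $(a,1)$ lie in $(a,0)$, $(a,2)$ or $(a',1)$ with $a'\ne a$. Those of class $(a,2)$ lie in $(a,0)$, $(a,1)$ or $(a',2)$ with $a'\neq a$. Only $(a,0)$ is on both lists.

\begin{theorem}\label{th:labels}
Fix $k$, $c$ and $\gamma>0$. For all large $D$ there is a polynomial-time algorithm that, in either $\GG(k,c,D)$ or $\GG_0(k,c,D)$, w.h.p.\ outputs $m$ disjoint sets of nodes, arranged in $q$ triples, such that:
\begin{enumerate}
\item each set is contained in a class, different sets lie in different classes, and each triple corresponds to the three classes of one address;
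\item at most $\gamma n$ nodes are left out, and at most $\gamma n$ data edges touch them.
\end{enumerate}
\end{theorem}

We call the nodes in these sets \emph{certified}. The first assertion allows no exceptional node. It shows that the labels of all edges between certified nodes are known, up to one global renaming of the addresses.

The proof uses a result of Le, Levina and Vershynin~\cite{LLV}. Let $A$ be the adjacency matrix of a random graph with independent edges, each of probability at most $d/n$. With probability at least $1-1/n$, the following holds. If one deletes all edges at any set of at most $10n/d$ nodes, and the resulting graph has adjacency matrix $A'$ and maximal degree $d'$, then
\begin{equation}\label{eq:llv}
\|A'-\EE A\|\le C(\sqrt d+\sqrt{d'}),
\end{equation}
where $C$ is an absolute constant. We also need the fact that small sets are sparse.

\begin{lemma}\label{lem:sparse}
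Let $D\ge\max(16,\lambda)$ and $\alpha=1/(32e^3m^2)$. In either model, w.h.p.\ every set of $s$ nodes with $1\le s\le\alpha n$ spans fewer than $Ds/8$ edges.
\end{lemma}

\begin{proof}
All entries of $B$ are at most $mD$. Given the types, a fixed set of size $s$ thus spans on average at most $s^2mD/(2n)$ edges. By Chernoff's bound, the probability that some set of size $s$ fails is at most
\[
\Big(\frac{en}s\Big)^s\Big(\frac{4ems}n\Big)^{Ds/8}\le\Big(\frac{16e^3m^2s}{n}\Big)^s=\Big(\frac s{2\alpha n}\Big)^s .
\]
Each term tends to zero and is at most $2^{-s}$, so the sum over $s\le\alpha n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:labels}]
Implicit constants may depend on $k$ and $c$, but not on $D$ or $n$. All assertions hold w.h.p.\ for large $D$.

\emph{Step 1: an approximate partition.} Let $d=mD$, and delete the edges at all nodes of degree above $2d$. By local convergence and Chebyshev's inequality there are at most $10n/d$ such nodes. Let $M_{uv}=mD/n$ if the classes of $u$ and $v$ are partners, and $M_{uv}=0$ otherwise. Given the types, $\EE A-M$ is symmetric and non-negative with row sums at most $2\lambda$. So \eqref{eq:llv} gives $\|A'-M\|=O(\sqrt D)$.

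Compute a best approximation $\hat A$ of rank at most $m$ to $A'$ in operator norm. (An additive error of $1$ is harmless.) Since $M$ has rank at most $m$, we have $\|\hat A-M\|=O(\sqrt D)$, and hence $\|\hat A-M\|_F^2=O(D)$.

The row of $M$ at a node depends only on its class $g$, and we denote it by $M_g$. Rows of different classes are at Euclidean distance at least $\Delta:=D\sqrt{m/n}$. Call a node \emph{good} if its row in $\hat A$ is within $\Delta/10$ of its row in $M$. All but $O(D/\Delta^2)=O(n/D)$ nodes are good.

As long as some row $z$ of $\hat A$ has at least $n/(2m)$ unassigned rows within distance $\Delta/5$, form a new part, with centre $z$, from all unassigned rows within distance $2\Delta/5$ of $z$. The smaller ball contains an unassigned good row, of class $g$ say, so $\|z-M_g\|\le3\Delta/10$. The part then contains all good nodes of class $g$ and no other good node. The procedure thus ends with one part for each class. Call a node \emph{misplaced} if it is not in the part of its class. There are $O(n/D)$ misplaced nodes.

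The average of the centre of one part over the coordinates in another part is, by Cauchy--Schwarz, within $(0.3+O(1/D)+o(1))\,mD/n$ of $mD/n$ if their classes are partners, and within the same distance of $0$ otherwise. Comparing it with $mD/(2n)$ identifies the triples.

\emph{Step 2: pruning.} Return to the original graph and discard the unassigned nodes. Repeatedly discard any node that has fewer than $D/4$ surviving neighbours in one of the two other parts of its triple. Output what remains of the parts.

Let $W$ be the set of surviving misplaced nodes, and let $w\in W$. Suppose $w$ had fewer than $D/4$ neighbours in $W$. Then it would have a correctly placed neighbour in each of the two other parts of its triple, and by \eqref{eq:force} it would not be misplaced. So $W$ spans at least $D|W|/8$ edges. As $|W|=O(n/D)\le\alpha n$, Lemma~\ref{lem:sparse} forces $W=\emptyset$. This proves the first assertion.

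\emph{Step 3: few nodes are discarded.} Let $S_0$ consist of the misplaced nodes and of the nodes with fewer than $D/2$ neighbours in one of their partner classes. Local convergence and Chebyshev's inequality give $|S_0|=O(n/D)$. Enlarge this set by adding, one at a time, any node with at least $D/4$ neighbours in the current set, and let $S$ be the final set. If $S_0$ is empty, so is $S$. Otherwise the set cannot reach size $2|S_0|$, since it would then span at least $D|S_0|/4$ edges, against Lemma~\ref{lem:sparse}. Hence $|S|=O(n/D)$.

Every node outside $S$ is correctly placed, and has more than $D/4$ neighbours outside $S$ in each partner class. So no node outside $S$ can be the first such node to be discarded. Finally, the average squared data degree converges in probability to $\lambda^2+\lambda$. By Cauchy--Schwarz, $O(n/\sqrt D)$ data edges touch $S$. Taking $D$ large proves the second assertion.
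\end{proof}

\section{Reconstruction in polynomial time}
\label{sec:rec}

The full algorithm is as follows.
\begin{enumerate}
\item Compute the certified sets of Theorem~\ref{th:labels}.
\item For each of the $q!$ ways of naming the triples by the elements of $V$, let $\hat a_u$ be the name of the triple containing $u$. Form the linear system over $\FF_2$ with one unknown $h_u\in V$ for each certified node, and one equation
\begin{equation}\label{eq:system}
(\hat a_u+\hat a_v)\cdot(h_u+h_v)=0
\end{equation}
for each edge $uv$ between different triples. Put two nodes in the same \emph{cluster} if they lie in the same certified set and $h_u=h_v$ for every solution $h$.
\item Keep a naming with the fewest ordered pairs of nodes sharing a cluster. Give distinct types to its $Q$ largest clusters (to all of them if there are fewer), and arbitrary types to all other nodes.
\end{enumerate}
The clusters can be read from a basis of the solution space, and $q!$ is a constant. The running time is therefore polynomial, with an exponent that does not depend on the parameters.

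\begin{theorem}\label{th:rec}
Let $c>2$ and $\varepsilon>0$. For all large $k$, and all $D$ large enough in terms of $k$, $c$ and $\varepsilon$, this algorithm has accuracy at least $1-\varepsilon$ w.h.p.\ in $\GG(k,c,D)$.
\end{theorem}

The system \eqref{eq:system} has exponentially many solutions, and we do not try to single out the true one. It suffices that all of them are nearly constant on communities, which is the content of the next lemma.

To treat both models at once, let \emph{block} mean community in $\GG$ and class in $\GG_0$. Fix a level, and let $N=(1+o(1))n/3$ be its number of nodes. For a map $h$ from these nodes to $V$, let $p_b$ be the empirical law of $h$ on a block $b$ of the level. Set
\[
\dis(h)=\avg_b\Big(1-\sum_{z\in V}p_b(z)^2\Big).
\]
This is the probability that $h$ differs on two random nodes of a random block. Given a permutation $\pi$ of $V$, say that $h$ \emph{violates} the pair $uv$ if $(\pi(a_u)+\pi(a_v))\cdot(h_u+h_v)=1$.

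\begin{lemma}\label{lem:rigid}
Let $c>2$ and $\gamma\in(0,1)$. For all large $k$, in either model, the following holds w.h.p. For every level and every $\pi$, each map $h$ that violates at most $N$ data edges of the level satisfies $\dis(h)\le\gamma$.
\end{lemma}

\begin{proof}
We may fix the level and $\pi$. Condition on the types, and on the number $L$ of data edges in the level, which w.h.p.\ is $(1+o(1))\lambda N/2$. Call a pair of nodes in the level \emph{admissible} if its entry of $B$ is positive. The data edges form a uniform $L$-subset of the admissible pairs. Fix $h$ with $\dis(h)>\gamma$, and let $\nu$ be the fraction of admissible pairs that it violates.

\emph{Two bounds on $\nu$.} Up to $o(1)$ in total variation, a uniform ordered admissible pair in $\GG$ is obtained as follows. Choose distinct addresses $a,a'$ uniformly, then $(x,x')$ uniformly subject to $(a+a')\cdot(x+x')=0$, then one uniform node in each of the blocks $b=(a,x)$ and $b'=(a',x')$. In $\GG_0$, omit $x$ and $x'$. Put $\ell=\pi(a)+\pi(a')$. In both models each of $(b,\ell)$ and $(b',\ell)$ consists of a uniform block and an independent uniform non-zero vector. With $\hat p(\ell)=\sum_zp(z)\chi_\ell(z)$, we have, uniformly in $h$,
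\[
1-\nu=\frac{1+R}2+o(1),\qquad R:=\EE\big[\hat p_b(\ell)\,\hat p_{b'}(\ell)\big].
\]
For any non-negative measure $p$ on $V$, Parseval's identity and $|\hat p(\ell)|\le\hat p(0)$ give
\begin{equation}\label{eq:parseval}
\avg_{\ell\ne0}\hat p(\ell)^2\le\sum_zp(z)^2 .
\end{equation}
By Cauchy--Schwarz we obtain the first bound,
\begin{equation}\label{eq:R1}
R\le1-\dis(h)\le1-\gamma .
\end{equation}

For the second, call an atom of $p_b$ \emph{light} if its mass is below $1/k$. Let $s_b$ be the total mass of the light atoms, and put $t_b=1-s_b$ and $s=\avg_bs_b$. Applying \eqref{eq:parseval} to the light part of $p_b$ gives $|\hat p_b(\ell)|\le t_b+e_b(\ell)$, where $e_b\geq0$ and $\avg_{\ell\ne0}e_b(\ell)\le k^{-1/2}$. Since also $|\hat p_b|\le1$,
\[
R\le\EE[t_bt_{b'}]+2k^{-1/2}.
\]
In $\GG$, write $T_a(y)=\avg_xt_{(a,x)}\chi_y(x)$. The pair $(x,x')$ has density $1+\chi_{a+a'}(x)\chi_{a+a'}(x')$ with respect to the uniform law. Therefore
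\[
\EE[t_bt_{b'}]=\avg_{a\ne a'}T_a(0)T_{a'}(0)+\avg_{a\ne a'}T_a(a+a')T_{a'}(a+a').
\]
The first term is at most $(\avg_aT_a(0))^2=(1-s)^2$. The second is at most $\avg_a\avg_{y\ne0}T_a(y)^2\le1/(q-1)$, by Cauchy--Schwarz and Parseval. In $\GG_0$ only the first term is present. In both cases
\begin{equation}\label{eq:R2}
R\le(1-s)^2+3k^{-1/2}.
\end{equation}

Let $\bar R\in[0,1]$ be the smaller of the right-hand sides of \eqref{eq:R1} and \eqref{eq:R2}, and define $J\in[0,1]$ by $2^{-J}=(1+\bar R)/2$. The function $2^t-1-t^2$ is concave on $[0,1]$ and vanishes at both ends. Taking $t=1-s$ shows that $(1+(1-s)^2)/2\le2^{-s}$. It follows that
\begin{equation}\label{eq:J}
1-\nu\le2^{-J}+o(1),\qquad J\ge\gamma/2,\qquad J\ge s-5k^{-1/2}.
\end{equation}

\emph{Union bound.} The probability that $h$ violates at most $N$ edges is at most
\[
\binom LN(1-\nu)^{L-N}\le2^{N(-ckJ/2+O(\log k))},
\]
where the implicit constant depends only on $c$. Each $p_b$ has at most $k$ atoms that are not light, so its entropy is at most $1+\log_2k+ks_b$ bits. The number of maps with a given profile $(p_b)_b$ is thus at most $2^{N(ks+O(\log k))}$. Both $s$ and $J$ depend only on the profile, and by \eqref{eq:J},
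\[
ks-\frac{ck}2J=k(s-J)-\Big(\frac c2-1\Big)kJ\le5\sqrt k-\frac{(c-2)\gamma}4\,k .
\]
For large $k$, each profile therefore contributes at most $2^{-N}$. There are only polynomially many profiles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
Choose $\gamma\le1/10$ with $22\sqrt\gamma\le\min(\varepsilon,1)$. Take $k$ as in Lemma~\ref{lem:rigid} and then $D$ as in Theorem~\ref{th:labels}, and assume that both conclusions hold. Every naming then has the form $\hat a_u=\pi(a_u)$ for a permutation $\pi$. The edges used in \eqref{eq:system} are exactly the data edges between certified nodes.

Let $\mathcal T$ be the set of ordered pairs of nodes in a common block, so $|\mathcal T|=(1+o(1))n^2/Q$. Let $\mathcal E_\pi$ be the set of ordered pairs in a common cluster for the naming $\pi$.

Extend a solution $h$ of \eqref{eq:system} by zero to the uncertified nodes. In each level it violates at most $\gamma n\le N$ data edges. By Lemma~\ref{lem:rigid}, $h_u\ne h_v$ for at most $(\gamma+o(1))|\mathcal T|$ pairs of $\mathcal T$. On the other hand, let $(u,v)\in\mathcal T\setminus\mathcal E_\pi$ be a pair of certified nodes. Then $h\mapsto h_u+h_v$ is a non-zero linear map on the solution space, so a uniform solution has $h_u\ne h_v$ with probability at least $1/2$. There are thus at most $(2\gamma+o(1))|\mathcal T|$ such pairs. At most $(2\gamma+o(1))|\mathcal T|$ pairs of $\mathcal T$ contain an uncertified node. Hence
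\begin{equation}\label{eq:complete}
|\mathcal T\setminus\mathcal E_\pi|\le5\gamma|\mathcal T|\qquad\text{for every }\pi .
\end{equation}

When $\pi$ is the identity, the true values solve \eqref{eq:system}, so $\mathcal E_\pi\subseteq\mathcal T$. This is where we use that no certified node is misplaced. The relation $\mathcal E$ kept by the algorithm therefore has $|\mathcal E|\le|\mathcal T|$. Together with \eqref{eq:complete} this gives $|\mathcal E\,\triangle\,\mathcal T|\le10\gamma|\mathcal T|$.

Call a community $b$ \emph{matched} if some cluster $C_b$ satisfies $|C_b\triangle b|\le\sqrt\gamma\,|b|$. An unmatched community contributes more than $\sqrt\gamma\,|b|^2$ pairs $(u,v)$ with $u\in b$ to $\mathcal E\triangle\mathcal T$. So at most $(10\sqrt\gamma+o(1))Q$ communities are unmatched. Since $\sqrt\gamma<1/3$, distinct matched communities have distinct clusters. The sets $C_b\cap b$ thus cover at least $(1-11\sqrt\gamma)n$ nodes, and the $Q$ largest clusters cover at least as many. Under a suitable permutation of the types, every node covered in both ways is classified correctly. The accuracy is at least $1-22\sqrt\gamma$.
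\end{proof}

\section{Failure of low-degree tests}
\label{sec:ld}

Low-degree polynomials are the usual proxy for efficient methods that are not local, such as spectral algorithms. We show that they cannot even test reliably whether the classes split into communities at all. The computation follows the pattern of~\cite{HS,Kun}.

\begin{theorem}\label{th:ld}
Let $c>2$, let $k$ be large, and let $D$ be large in terms of $k$ and $c$.
\begin{enumerate}
\item A polynomial-time test distinguishes $\GG(k,c,D)$ from $\GG_0(k,c,D)$ with error probabilities tending to zero.
\item There are $\delta>0$ and $C<\infty$ such that the following holds for large $n$. Condition on any assignment of classes with all class sizes in $[n/(2m),2n/m]$. Then every polynomial $f$ of degree at most $\delta n$ in the entries of the adjacency matrix satisfies
\[
|\EE_{\GG}f-\EE_{\GG_0}f|\le C\sqrt{\mathrm{Var}_{\GG_0}f}.
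\]
\end{enumerate}
\end{theorem}

\begin{proof}
Run the algorithm of Section~\ref{sec:rec} with $\gamma=1/10$, and answer $\GG$ if $|\mathcal E|\le2n^2/Q$. In $\GG$ this holds w.h.p. The derivation of \eqref{eq:complete} applies equally to $\GG_0$, where the blocks are the classes. There it gives $|\mathcal E|\ge(1/2-o(1))n^2/m>2n^2/Q$. This proves the first assertion.

For the second, we may assume that $\EE_{\GG_0}f=0$. Given the classes, the anchor edges have the same law in both models and are independent of the data edges. Averaging over them, we may assume that $f$ depends only on the indicators $A_e$ of the pairs $e=uv$ with equal levels and different addresses.

In $\GG_0$ these indicators are independent with mean $p=m\tau/n$. In $\GG$, given the values, they are independent with means $p(1+w_e)$, where $w_e=\chi_{a_u+a_v}(x_u+x_v)$. Every product of the $w_e$ has expectation $0$ or $1$. Put $\rho=p/(1-p)$ and $X=\rho\sum_ew_e$. Expand $f$ in the orthonormal basis $\prod_{e\in S}(A_e-p)/\sqrt{p(1-p)}$. By Cauchy--Schwarz, $(\EE_{\GG}f)^2\le\Lambda\,\EE_{\GG_0}f^2$, where
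\[
\Lambda=\sum_{|S|\le\delta n}\rho^{|S|}\,\EE\prod_{e\in S}w_e\ \le\ \EE\sum_{j\le\delta n}\frac{X^j}{j!}.
\]
It remains to bound $\Lambda$.

For a class $g$ with $n_g$ nodes, let $Z_g=n_g^{-1}\sum_{\ell\ne0}\big(\sum_{u\in g}\chi_\ell(x_u)\big)^2$. These variables are independent. Each class is joined by each label to exactly one other class, and $\rho n_g\le3\tau$. The inequality $2|yz|\le y^2+z^2$ therefore gives $|X|\le\frac{3\tau}2\sum_gZ_g$.

The vectors $(\chi_\ell(x_u))_{\ell\ne0}$ are independent and centred, with identity covariance and norm below $\sqrt q$. Bernstein's inequality, applied on a $1/2$-net of the unit sphere of size at most $5^q$, yields
\[
\PP(Z_g\ge z)\le5^q\exp\Big(-\frac z{8+\frac43\sqrt{qz/n_g}}\Big)\le5^qe^{-z/10}\qquad\text{for }0\le z\le n_g/q .
\]
Let $H$ be the event that $Z_g\le n_g/q$ for all $g$. For large $k$ we have $3\tau/2<1/10$, so $\EE[e^{|X|}\one_H]$ is bounded in $n$. The complement of $H$ has probability at most $e^{-\beta n}$ for some $\beta>0$. We always have $|X|\le C'n$ for a constant $C'\ge1$, so for $\delta\le1$ the truncated series is at most $(eC'/\delta)^{\delta n}$. This is below $e^{\beta n}$ when $\delta$ is small, and $\Lambda$ is bounded.
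\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For two symmetric communities, the stability of belief propagation decides what can be learned. We have shown that, with more communities, a stable fixed point need not even limit what can be learned in polynomial time. This is so without edge labels, with independent edges, and with all communities playing the same role. Any general conjecture on the optimality of belief propagation in block models thus needs a further hypothesis.

A natural candidate is that all entries of $B$ are positive. We use zeros twice, in \eqref{eq:parity} and in \eqref{eq:force}, and our results say nothing about positive matrices. Nor do they contradict the conjecture that weak recovery in unlabelled models is hard below the Kesten--Stigum threshold, since our classes are found by a spectral method. The main question left open is whether an unlabelled model lying entirely below that threshold can conceal an efficiently solvable problem.

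\end{document}
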